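# How many deadlines can a rational market hold? The dimension of the set of market-implied transition dates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the deadline-constrained models of Mercuri, Perchiazzo, Rroji and Stefani, a greenium spread is pulled to zero at a perceived deadline, and its volatility vanishes like the power $\theta^+$ of the time remaining. The candidate deadlines are a finite list chosen by the modeller. We ask how many there can be when the perceived Time to Transition is the rational forecast of the actual one and is a function of the date and the current spread. We assume a finite horizon, and that this function is continuous and positive away from the states where the transition takes place. If $\theta^+<1/2$, the deadlines can fill an interval. If $\theta^+\ge1/2$, they form a Lebesgue-null set of Hausdorff dimension at most $\max\{1/2,\,3/2-\theta^+\}$, so the transition date has a singular law. This bound is attained for $\theta^+\ge1$. It is also sharp for $1/2\le\theta^+<1$ when the drift exponent satisfies $b^+\ge\theta^+-1/2$.

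**Keywords:** Time to Transition, stochastic bridge, rational expectations, Hausdorff dimension, very fast diffusion.

## 1 Introduction

Climate policy is organized around a few dates, such as the European targets for 2030 and 2050. Investors need not believe in any one of them, and they may revise their view every day. One might therefore expect the transition date implied by market prices to be spread over a continuum.

Mercuri et al. (2026) propose to read this date from the difference $X_t$ between two nodes of the greenium term structure. In their Regulatory Deadline-Constrained Model (RDCM), $X$ is a mean-reverting diffusion conditioned to vanish at a deadline $T$, with volatility of order $(T-t)^{\theta^+}$. In the switching version (SRDCM), $X$ follows the bridge to the deadline currently perceived, and an exogenous Markov chain selects that deadline from a finite list.

We keep this mechanism and replace the chain by two requirements. The perceived Time to Transition (TtT) should be *market-implied*, that is, a function $u(t,X_t)$ of the date and the quote. It should also be *rational*, that is, equal to the conditional expectation of the time until the transition actually occurs. The forecast then drives the price, and the price determines the event being forecast. Our question is whether such a market can regard every date in some period as a possible deadline, and if not, how many dates it can sustain.

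We work on a finite horizon, with $u$ continuous and positive away from the states where the transition takes place (Definition 1). The answer is as follows.

| Volatility exponent | Set of deadlines | Sharpness |
|---|---|---|
| $\theta^+<1/2$ | can contain an interval | |
| $1/2\le\theta^+<1$ | null, of dimension at most $3/2-\theta^+$ | sharp if $b^+\ge\theta^+-1/2$ |
| $\theta^+\ge1$ | of dimension at most $1/2$ | attained |

Here $b^+$ is the decay exponent of the target level. For $\theta^+\ge1/2$, a thin calendar of deadlines is thus forced by rationality. At the values $\theta^+\approx b^+\approx1$ reported by Mercuri et al. (2026), the maximal dimension is about $1/2$.

Bridges with a random terminal date have been studied by, among others, Bedini et al. (2016) and Yoshioka and Louriki (2026). The closest result we know is that of Bedini and Hinz (2016): the length of a Brownian bridge is a predictable time if its law is supported, away from the origin, on a set of zero Riesz capacity of order $1/2$. There the law is an arbitrary input, and the length is independent of the noise. Here the law is an equilibrium outcome, and thinness is a conclusion.

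The function $u$ solves a quasilinear equation, as in the forward–backward systems of Ma et al. (1994). For $\theta^+>1/2$ this is a very fast diffusion equation with negative exponent, in which the terminal conditioning creates a superlinear source. Our level iteration follows the idea of Kilpeläinen and Malý (1994); see Liskevich and Skrypnik (2013) for the porous medium equation. The versions we know do not cover our equation, so we prove the estimate directly. The approximation from above is modelled on obstacle arguments such as those of Kinnunen and Lindqvist (2008). The passage from a finite measure to a dimension bound is the partial regularity scheme of Caffarelli et al. (1982).

Section 2 defines rational rules and their deadlines. Section 3 derives a balance law and a potential estimate. Section 4 states the main results, and Section 5 concludes. The longer proofs are in the appendices.

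## 2 Rational time to transition

### 2.1 The deadline-constrained dynamics

We use the specification in equations (5) and (6) of Mercuri et al. (2026), and abbreviate $\theta=\theta^+$ and $b=b^+$.

**Assumption 1.** *As functions of the time remaining $y>0$, the coefficients are*
$$g(y)=\theta^-\min\{1,y/L\}^{\theta},\qquad \phi(y)=b^-\min\{1,y/L\}^{b}.$$
*Here $\theta^-,\theta,b,L>0$ and $b^-\ge0$, and the speed of mean reversion is $a\ge0$. These parameters, including the length $L=T-\tau$ of the convergence phase, are common to all deadlines.*

Assumption 1 is in force throughout. Put $V(y)=\int_0^ye^{-2az}g^2(z)\,dz$. Conditioning on $X_T=0$ is a Doob transform by a Gaussian density, and it gives
$$dX_t=\beta(X_t,T-t)\,dt+g(T-t)\,dW_t,\qquad \beta(x,y)=\chi(y)-\lambda(y)x,$$
$$\lambda=a+\frac{V'}{V},\qquad \chi(y)=a\phi(y)-a\frac{V'(y)}{V(y)}\int_0^ye^{a(y-z)}\phi(z)\,dz .$$
These functions are locally Lipschitz on $(0,\infty)$. On bounded sets,
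$$0<\lambda(y)\le C_0/y,\qquad |\chi(y)|\le Cy^b,\qquad \lim_{y\downarrow0}y\lambda(y)=2\theta+1. \tag{1}$$

### 2.2 Rational rules and their deadlines

Fix a horizon $\bar T$. A *calendar* is a compact set $K\subset(0,\bar T]$ containing $\bar T$. Write
$$\Omega_K=([0,\bar T)\times\mathbb R)\setminus(K\times\{0\}).$$

**Definition 1.** *A continuous function $u:\Omega_K\to(0,\infty)$ is a rational rule if the following holds for every $(t,x)\in\Omega_K$. On some filtered space there are a Brownian motion $W$ and a continuous adapted process $X$ with $X_t=x$ such that:*

1. *the time $T=\inf\{s\in K:s\ge t,\ X_s=0\}$ satisfies $T\le\bar T$, and $X=0$ after $T$;*
2. *for $s<T$, with $D_s=u(s,X_s)$,*
$$dX_s=\beta(X_s,D_s)\,ds+g(D_s)\,dW_s,\qquad D_s=\mathbb E[T-s\mid\mathcal F_s]. \tag{2}$$

The volatility is positive before $T$, so $T$ is the transition point in the sense of Mercuri et al. (2026). The RDCM is the rule $u=\bar T-t$ with $K=\{\bar T\}$. Continuity and positivity on $\Omega_K$ imply that, before the horizon, a nonzero spread never announces an immediate transition. No smoothness or monotonicity is assumed.

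**Definition 2.** *Let $m_u(s)=\inf_{0<|x|\le1}u(s,x)$. The set of deadlines of $u$ is*
$$\mathcal D(u)=\Big\{t\in(0,\bar T]:\ \lim_{s\uparrow t}m_u(s)=0\Big\}.$$

A deadline is a date at which the implied countdown can run out. The next result identifies these dates with the possible transition dates.

**Proposition 1.** *For a rational rule, $u\le\bar T-t$ and $\mathcal D(u)\subset K$. Almost surely, $D_s\to0$ as $s\uparrow T$, and $T\in\mathcal D(u)$. From any starting point $(0,x)$, the support of the law of $T$ is the closure of $\mathcal D(u)$.*

**Proof.** See Appendix A. ∎

## 3 A balance law for the time to transition

### 3.1 Regular solutions

By (2), $s+D_s$ is a martingale. A smooth rule therefore solves $\mathcal Lu=0$, where
$$\mathcal Lv=v_t+\tfrac12g^2(v)v_{xx}+\beta(x,v)v_x+1.$$
To avoid the degeneracy at $K\times\{0\}$, we replace the transition by an absorption term. Fix $0<t_1<\bar T\le B$, $n\ge1$ and a Lipschitz function $f(t,x,y)\ge0$, and consider
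$$\mathcal Lv=g^2(v)f(t,x,v)\ \text{ in }[0,t_1)\times(-n,n),\qquad v=B-t\ \text{ for }t=t_1\text{ or }|x|=n. \tag{3}$$

We use standard theory for uniformly parabolic equations whose coefficients are bounded and Lipschitz in $(t,x,v)$ (Lieberman, 1996). Such a problem has a solution that is continuous on the closed rectangle and $C^{1,2}$ away from the data boundary. The Krylov–Safonov and Schauder estimates bound the local Hölder norms of its derivatives in terms of local bounds on the solution and the coefficients.

In (3), $B-t$ is a supersolution and small positive constants are strict subsolutions. After truncating the coefficients, we obtain a solution with $0<v\le B-t$, which we call *regular*. Comparisons with smooth strict barriers are made at a first point of contact. In particular, if $f=0$ during $[t,t']$, then
$$\min_xv(t,x)\ge\min_xv(t',x)+t'-t. \tag{4}$$

The *diffusion of $v$* solves the stochastic equation in (2) with $D_s=v(s,X_s)$, and is stopped on the data boundary. Along it, $s+v(s,X_s)$ is a bounded submartingale, and a martingale while $f=0$.

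### 3.2 Balance law and potential estimate

Let $\Psi(y)$, $R(y)$ and $H(y)$ be the integrals over $[y,B]$ of $g^{-2}$, $\lambda g^{-2}$ and $\chi g^{-2}$ respectively. All three are $O(y^{-2\theta})$. Dividing (3) by $g^2(v)$ gives
$$f+R(v)-g^{-2}(v)=-\partial_t\Psi(v)+\partial_x\big(\tfrac12v_x+xR(v)-H(v)\big). \tag{5}$$
By (1), $g^2(y)R(y)\to(2\theta+1)/(2\theta)>1$ as $y\downarrow0$. Hence, for some $c>0$,
$$R(y)-g^{-2}(y)\ge cy^{-2\theta}-C. \tag{6}$$
This sign is produced by the terminal conditioning, and it drives the upper bound.

We now localize (5) to low levels. Let $J$ be a compact interval. Suppose that $v>M_0$ at the endpoints of $J$ and at time $t_1$, and extend $v$ to later times by $v(t_1,\cdot)$. A *ramp* is a function $h(y)=\min\{1,(M-y)_+/\Delta\}$ with $0<\Delta<M\le M_0$. Set
$$\Psi_h(y)=\int_y^\infty\frac h{g^2},\qquad Q_h(t)=\int_J\Psi_h(v(t,x))\,dx,\qquad m_v(t)=\min_Jv(t,\cdot).$$
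We say that $v$ has *budget* $(\Lambda,\mu)$ on a time interval $S$ if, for all ramps and all $t\le t'$ in $S$,
$$Q_h(t)+\frac12\int_t^{t'}\!\!\int_J|h'(v)|v_x^2\,dx\,ds\le\Lambda\big(Q_h(t')+\mu([t,t'])\big). \tag{7}$$

**Lemma 1.** *A regular solution has both of the following budgets, with $\mu$ carried by $[0,t_1]$:*

(i) *$\Lambda=1$ and $\mu(dt)=dt\int_J(f+Cv^{-2\theta})\,dx$;*

(ii) *$\Lambda=\exp\big(C_0\int_{S\cap[0,t_1]}ds/m_v(s)\big)$ and $\mu(dt)=dt\int_Jf\,dx$.*

**Proof.** Multiply (3) by $h(v)/g^2(v)$ and integrate by parts. The term in $\chi$ is a total derivative. With $R_h(y)=\int_y^\infty h\lambda/g^2$, we get
$$-Q_h'+\frac12\int_J|h'(v)|v_x^2=\int_J\Big(h(v)f+R_h(v)-\frac{h(v)}{g^2(v)}\Big).$$
For (i), use $R_h(y)\le Cy^{-2\theta}$. For (ii), use $R_h(y)\le C_0\Psi_h(y)/y$ and Gronwall's lemma. ∎

The next lemma uses only (7). It holds for any measurable family of positive profiles $v(t,\cdot)$ that are continuous on $J$, $C^1$ inside $J$, and greater than $M_0$ at its endpoints. The measure $\mu$ may have atoms.

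**Lemma 2.** *Suppose (7) holds on $S$, and let $t_0\in S$ and $r>0$. Suppose that some $t^*\in S\cap[t_0+2r,t_0+4r]$ satisfies $Q_h(t^*)\le q$ for all ramps. Put $r_i=2^{-i}r$ and $\mu_i=\mu(S\cap[t_0-r_i,t_0+4r_i])$, and define*
$$M_{i+1}=M_i-12\Lambda\,g(M_i)\,\frac{\mu_i+q\mathbf 1_{\{i=0\}}}{\sqrt{r_i}} .$$
*As long as $M_{i+1}>0$, we have $m_v\ge M_{i+1}$ on $S\cap[t_0-r_i,t_0+2r_i]$ outside a set of measure at most $r_i/2$. In particular, if all $M_i$ are positive and $m_v$ is continuous at $t_0$, then $m_v(t_0)\ge\lim_iM_i$.*

**Proof.** See Appendix B. ∎

Every rational rule can be approximated by regular solutions with bounded budgets.

**Lemma 3.** *Let $u$ be a rational rule and $t_1<\bar T$. There are regular solutions $v_j\ge u$, with $n=2$, $B=\bar T+1$ and absorption terms $f_j$, such that*
$$\sup_j\int_0^{t_1}\!\!\int_{-1}^1\big(f_j+v_j^{-2\theta}\big)\,dx\,dt<\infty \tag{8}$$
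*and $\min_{|x|\le1}v_j(t,x)\to m_u(t)$ for almost every $t\in[0,t_1]$.*

**Proof.** See Appendix B. ∎

## 4 The size of the set of deadlines

### 4.1 Upper bound

For $\theta\ge1/2$, put $d^*(\theta)=\max\{1/2,\,3/2-\theta\}$.

**Theorem 1.** *Let $\theta\ge1/2$. For every rational rule $u$, the set $\mathcal D(u)$ has Lebesgue measure zero, and*
$$\dim_H\mathcal D(u)\le d^*(\theta).$$

**Proof.** See Appendix C.1. ∎

**Corollary 1.** *Let $\theta\ge1/2$. Under any rational rule, the law of the transition date is singular and is carried by a set of dimension at most $d^*(\theta)$.*

**Proof.** Combine Theorem 1 with Proposition 1. ∎

### 4.2 Sharpness

**Theorem 2.** *Fix any horizon and any parameters satisfying Assumption 1.*

(i) *If $\theta\ge1$, there is a rational rule with $\dim_H\mathcal D(u)=1/2$.*

(ii) *If $1/2\le\theta<1$ and $b\ge\theta-1/2$, then for every $d\in(1/2,\,3/2-\theta)$ there is a rational rule with $\dim_H\mathcal D(u)=d$.*

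(iii) *If $\theta<1/2$, there is a rational rule for which $\mathcal D(u)$ contains an interval.*

**Proof.** See Appendices C.2–C.4. ∎

Together, the two theorems give the following formula.

**Corollary 2.** *If $b\ge1/2$, then for every $\theta>0$,*
$$\sup_{u\text{ rational}}\dim_H\mathcal D(u)=\min\big\{1,\max\{1/2,\,3/2-\theta\}\big\}.$$

**Remark 1.** The threshold $1/2$ can be seen in a scale-free model that lies outside Definition 1. Take $a=0$, $g(y)=y^\theta$ for all $y$, and no horizon. The function $u=c|x|^p$ with $p=2/(2\theta+1)$ solves $\mathcal Lu=0$ for $x\ne0$ exactly when $c^{2\theta+1}p(p-1)=2$. This requires $\theta<1/2$. In that case $(1-2\theta)D$ is a squared Bessel process of dimension $2\theta-1$, and the waiting time has an inverse gamma density. Without the bridge drift, the right-hand side would be $-2$ and the condition would be $\theta>1/2$.

## 5 Conclusion

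Once the perceived deadline is a rational forecast read from the current quote, the volatility exponent of the RDCM limits the calendar. Within Definition 1, a whole interval of deadlines is possible exactly when $\theta^+<1/2$. For $b^+\ge1/2$, the supremum of the possible dimensions falls linearly from $1$ to $1/2$ as $\theta^+$ rises from $1/2$ to $1$, and is constant afterwards.

Theorem 2 concerns the set of deadlines. We have not computed the dimension of the law of $T$ in those examples, and it may be smaller. We also leave open sharpness when $1/2<\theta^+<1$ and $b^+<\theta^+-1/2$.

## Appendix A: Proofs for Section 2

**Proof of Proposition 1.** The bound on $u$ follows from $T\le\bar T$. The inclusion $\mathcal D(u)\subset K$ follows from continuity and positivity.

Let $T_n$ be the first time at which $(s,X_s)$ is within $1/n$ of $K\times\{0\}$. Then $T_n<T$ and $T_n\uparrow T$, so $T$ is measurable for $\bigvee_n\mathcal F_{T_n}$. Hence $T_n+D_{T_n}=\mathbb E[T\mid\mathcal F_{T_n}]\to T$. A bounded martingale has left limits, so $D_s\to0$. Since $X_s\to0$, we have $m_u(s)\le D_s$ for $s$ near $T$, using continuity of $u$ when $X_s=0$. Thus $T\in\mathcal D(u)$.

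Conversely, let $t\in\mathcal D(u)$ and $0<\delta<t$. Choose $s\in(t-\delta,t)$ and $x'\ne0$ with $u(s,x')<\delta$. A path from $(0,x)$ that reaches $x'$ before time $\min\{s,\min K\}$, and stays there until $s$, lies in $\Omega_K$. In a thin tube around it, the coefficients are bounded and the volatility is bounded below. So $X$ stays in the tube with positive probability, by the support theorem (Bass, 1998, Section I.8). On that event $D_s<\delta$, and Markov's inequality gives $T\in[s,s+2\delta]$ with conditional probability at least $1/2$. ∎

## Appendix B: Proofs for Section 3

**Proof of Lemma 2.** We argue by induction on $i$. Put $t_0^*=t^*$. For $i\ge1$, the previous step provides $t_i^*\in[t_0+2r_i,t_0+4r_i]$ with $m_v(t_i^*)\ge M_i$. Then $Q_h(t_i^*)=0$ for every ramp with top $M_i$.

Write $M=M_i$, $\Delta=M_i-M_{i+1}$, $A=\Lambda(\mu_i+q\mathbf 1_{\{i=0\}})$ and $S_i=S\cap[t_0-r_i,t_i^*]$. If $A=0$, then (7) gives $m_v\ge M$ on $S_i$. Otherwise, the ramp with parameters $M,\Delta$ satisfies
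$$Q_h\le A\ \text{ on }S_i,\qquad \int_{S_i}\int_{\{M-\Delta<v<M\}}v_x^2\le2\Delta A .$$
Let $E_s=\{x\in J:M-\Delta<v(s,x)<M-\Delta/2\}$. Since $g$ is nondecreasing, $\Psi_h(M-\Delta/2)\ge\Delta/(8g^2(M))$. Hence $|E_s|\le8Ag^2(M)/\Delta$.

If $m_v(s)<M-\Delta$, then $\int_{E_s}|v_x|\ge\Delta/2$, and Cauchy–Schwarz gives
$$\int_{E_s}v_x^2\ge\frac{\Delta^3}{32Ag^2(M)} .$$
The set of such $s\in S_i$ therefore has measure at most $64A^2g^2(M)/\Delta^2=4r_i/9$. ∎

**Proof of Lemma 3.** On $[0,t_1]\times[-2,2]$, let $\psi_j$ be Lipschitz functions decreasing to the upper semicontinuous envelope of $u$. This envelope equals $u$ on $\Omega_K$. Let $v_j$ solve (3) with $f_j=j(y-\psi_j(t,x))_+$.

*Step 1: comparison.* Write $v=v_j$ and suppose that $u>v$ at some point of $\Omega_K$. Start the process of Definition 1 there. Put $Y_s=D_s-v(s,X_s)$, and let $\sigma$ be the first zero of $Y$.

Before $\sigma$, the path stays in the compact set $\{v\le\bar T-s\}$, which avoids the data boundary. Moreover $\sigma<T$, because $D_s\to0$ and $\min v>0$. Before $\sigma$ we also have $v<u\le\psi_j$, so $\mathcal Lv=0$ along the path. By Itô's formula, the drift of $Y$ is
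$$-\tfrac12\big(g^2(D)-g^2(v)\big)v_{xx}-\big(\beta(X,D)-\beta(X,v)\big)v_x=c_sY_s,$$
with $c_s$ bounded. Thus $Y\exp(-\int c)$, stopped at $\sigma$, is a bounded martingale that starts positive and ends at zero. This is impossible, so $v_j\ge u$.

*Step 2: the bound (8).* Take a smooth $\eta:\mathbb R\to[0,1]$, supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. By (5),
$$\iint\eta\big(f_j+R(v_j)-g^{-2}(v_j)\big)\le\int\eta\,\Psi(v_j(0,x))\,dx+\iint\Big(\tfrac12\eta''v_j-\eta'\big(xR(v_j)-H(v_j)\big)\Big).$$
At $t=0$ and on $1\le|x|\le2$ we have $v_j\ge u\ge c>0$. So the right-hand side is bounded uniformly in $j$, and (6) gives (8).

*Step 3: convergence.* Off the axis, $0\le v_j-u\le f_j/j+(\psi_j-u)$. Hence $v_j\to u$ in $L^1([0,t_1]\times[-1,1])$, and almost everywhere along a subsequence. Since $v_j\ge u$ and $u(t,\cdot)$ is continuous off $0$, the minima converge to $m_u(t)$ for almost every $t$. ∎

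## Appendix C: Proofs for Section 4

### C.1 Proof of Theorem 1

Fix $t_1<\bar T$. It suffices to treat $\mathcal D(u)\cap(0,t_1)$. Take $v_j$ from Lemma 3 and $J=[-1,1]$, and write $m_j=m_{v_j}$. Fix $M_*\in(0,1)$ smaller than $u(t,\pm1)$ for all $t\le t_1$. The measures $\mu^{(j)}$ of Lemma 1(i) have bounded mass. Along a subsequence they converge weakly to a finite measure $\mu$.

*Step 1: dimension.* Let $d>d^*(\theta)$. The points where
$$\limsup_{r\downarrow0}r^{-d}\mu([t_0-4r,t_0+4r])=\infty$$
form a set of zero $d$-dimensional Hausdorff measure (Mattila, 1995, Theorem 6.9). Let $t_0\in(0,t_1)$ be any other point, so that $\mu([t_0-4r,t_0+4r])<Ar^d$ for some $A$ and all small $r$. We show that $t_0\notin\mathcal D(u)$.

Fix a small $r<M_*$ and an integer $i$. For large $j$, the same bound holds for $\mu^{(j)}$ at the scales $r_0,\dots,r_i$. In particular, some $t^*\in[t_0+2r,t_0+4r]$ satisfies $\int_Jv_j^{-2\theta}(t^*,x)\,dx\le CAr^{d-1}$.

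Take $M_0=r$. Since $\Psi_h(y)\le Cry^{-2\theta}$, Lemma 2 applies with $q=CAr^d$. The total loss of level is
$$M_0-M_{i+1}\le CAr^\theta\sum_{k\ge0}r_k^{d-1/2}\le C'Ar^{\theta+d-1/2}\le r/2 .$$
The series converges because $d>1/2$. The last inequality holds for small $r$, independently of $i$, because $d>3/2-\theta$.

Hence $m_j\ge r/2$ on at least half of $[t_0-r_i,t_0]$. By Lemma 3, the same holds for $m_u$. Since $i$ is arbitrary, $t_0\notin\mathcal D(u)$. This proves the dimension bound, and also shows that $\mathcal D(u)$ is null when $\theta>1/2$.

*Step 2: measure zero for $\theta=1/2$.* For $2y\le M_*$, apply (7) on $[0,t_1]$ with $M=2y$ and $\Delta=y$. This gives $\iint_{\{y<v_j<2y\}}(\partial_xv_j)^2\le Cy$. If $m_j(t)\le y$, then $\int_{\{y<v_j<2y\}}|\partial_xv_j|\,dx\ge y$. By Cauchy–Schwarz,
$$|\{m_j\le y\}|^2\le C\iint_{\{y<v_j<2y\}}v_j^{-1}.$$
Sum over $y=2^{-k}M_*$ for $1\le k\le n$, and use (8). We get $n\,|\{m_j\le2^{-n}M_*\}|^2\le C$. Letting $j\to\infty$ and then $n\to\infty$ shows that $m_u>0$ almost everywhere. But $m_u$ vanishes at each of its Lebesgue points that lies in $\mathcal D(u)$. So $\mathcal D(u)$ is null. ∎

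### C.2 From regular solutions to rational rules

We first record two facts about martingales, obtained from standard Gaussian barriers.

**Lemma 4.** *Let $Y$ be a continuous martingale with $d\langle Y\rangle_s=\varsigma_s\,ds$ and $0<\varsigma_-\le\varsigma_s\le\varsigma_+$.*

(i) *$\mathbb P(Y_t=0)=0$ at each fixed time $t$ after the start.*

(ii) *Let $\varrho$ be a probability measure on $[\delta,1]$ with $\varrho(I)\le C|I|^d$ for all intervals $I$, and let $\varsigma_+/\varsigma_-<2d$. Suppose $Y$ starts in $[-1,1]$ at a time in $[-\delta/2,\delta/2]$. Then $(s,Y_s)$ hits $\operatorname{supp}\varrho\times\{0\}$ with probability at least $c(\delta,C,d,\varsigma_\pm)>0$.*

**Proof.** For $G(z,y)=z^{-\gamma}e^{-y^2/(2cz)}$,
$$\Big(-\partial_z+\frac\varsigma2\partial_y^2\Big)G=\Big[\Big(\gamma-\frac\varsigma{2c}\Big)\frac1z+\Big(\frac\varsigma c-1\Big)\frac{y^2}{2cz^2}\Big]G .$$
For (i), take $c=\varsigma_+$ and $\gamma=\varsigma_-/(2\varsigma_+)$. Then $G(t+\epsilon-s,Y_s)$ is a supermartingale, so $\mathbb P(Y_t=0)\le C\epsilon^\gamma$ for every $\epsilon>0$.

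For (ii), take $c=\varsigma_-$ and $\gamma=\varsigma_+/(2\varsigma_-)<d$. The function $U(s,y)=\int_{t>s}G(t-s,y)\,\varrho(dt)$ is bounded, smooth off the target, and zero for $s\ge1$. It is bounded below at the starting point. Until the target is hit, $U(s,Y_s)$ is a submartingale. So the hitting probability is at least the starting value of $U$ divided by $\sup U$. ∎

In all the constructions, $t_1<\bar T$ is fixed, $K_0\subset(0,t_1)$ is compact, and $K=K_0\cup\{\bar T\}$. We take regular solutions $v_N$ with $B=\bar T$ and $n=N$. Their absorption terms $f_N$ vanish outside neighbourhoods shrinking to $K_0\times\{0\}$. We shall verify two conditions.

**(C1)** For large $N$, the $v_N$ are uniformly bounded away from zero on compact subsets of $[0,t_1]\times(\mathbb R\setminus\{0\})$.

**(C2)** For all but countably many $t_0\in K_0$,
$$M^*(t_0):=\limsup_{N\to\infty,\ (s,x)\to(t_0,0)}v_N(s,x)=0 .$$

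**Lemma 5.** *Under (C1) and (C2), there is a rational rule with calendar $K$ for which every $t_0\in K_0$ with $M^*(t_0)=0$ is a deadline.*

**Proof.** By (C1) and (4), the $v_N$ are locally bounded below on $\Omega_K\cap\{t\le t_1\}$, and they equal $\bar T-t$ near $t_1$. By the interior estimates, a subsequence converges to a positive $C^{1,2}$ solution of $\mathcal Lu=0$. Extend it by $\bar T-t$ for $t>t_1$. If $M^*(t_0)=0$, then $u\to0$ at $(t_0,0)$, so $t_0\in\mathcal D(u)$.

Solve the stochastic equation in (2) up to the exit time $\zeta$ from $\Omega_K$. There is no explosion, because $\lambda>0$ and $\chi,g$ are bounded. If $\zeta>t_1$, the process ends as an RDCM bridge, so $\zeta=\bar T$ and $X,D\to0$.

Now let $\zeta\le t_1$. The coefficients are bounded on each set $\{s\le t_1,\ \delta\le|x|\le1/\delta\}$, so $X$ crosses each compact interval avoiding $0$ only finitely often. Hence $X$ converges at $\zeta$, and the limit point lies in $K_0\times\{0\}$. In both cases $\zeta=T$, and we set $X=0$ afterwards.

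The process $s+D_s$ is a bounded martingale on $[t,T)$. It remains to show that $D_{T-}=0$. By (C2), this can fail only when $T$ is one of countably many fixed dates $t_0$. On $\{T=t_0,\ D_{T-}>0\}$, we have $D\ge1/k$ and $|X|\le k$ throughout, for some integer $k$. For each $k$, the process $X$ agrees on that event with an Itô process whose coefficients are bounded and whose volatility is bounded below. By Girsanov's theorem and Lemma 4(i), such a process is almost surely nonzero at $t_0$. So the event is null. ∎

We shall prove (C2) by contradiction, using the following lemma.

**Lemma 6.** *Suppose that $M^*=M^*(t_0)>0$, and let $r_i\downarrow0$. There are indices $N_i$, which may be taken arbitrarily large, and starting points $(s_i,x_i)=(t_0+o(r_i),\,o(\sqrt{r_i}))$ such that the diffusion of $v_{N_i}$ satisfies*
$$\sup_{s_i\le s\le t_0+4r_i}|v_{N_i}(s,X_s)-M^*|\to0\quad\text{in probability}.$$
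*Consequently, $r_i^{-1/2}X_{s_i+r_i\,\cdot}$ converges in law on $[0,3]$ to $g(M^*)W$.*

**Proof.** Choose the indices and starting points far along a sequence realizing the upper limit. On the box $|s-t_0|\le4r_i$, $|x|\le r_i^{1/4}$, we have $v_{N_i}\le M^*+\epsilon_i$ with $\epsilon_i\to0$. Until the exit from this box,
$$M^*+\epsilon_i-v_{N_i}(s,X_s)+(t_0+4r_i-s)$$
is a nonnegative supermartingale whose initial value tends to zero. So its supremum tends to zero in probability. The coefficients are bounded while $v_{N_i}\ge M^*/2$, so a lateral exit has vanishing probability. After rescaling, the drift tends to zero and the volatility tends to $g(M^*)$. ∎

### C.3 Proof of Theorem 2(i)

Let $K_0$ be the Cantor set obtained from a compact interval in $(0,t_1)$ by repeatedly keeping the first and last quarters. It has dimension $1/2$. Let $\nu$ give mass $\epsilon|I|^{1/2}$ to each interval $I$ of the construction.

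Let $f_N(t,x)$ be the convolution of $\nu\otimes\delta_0$ with a standard product mollifier supported in $[-1/N,1/N]^2$. Its time marginal satisfies, for every interval $I$,
$$\nu_N(I)\le C\epsilon\min\{|I|^{1/2},\,|I|\sqrt N\}. \tag{9}$$
Take $J=[-N,N]$ and $0<M_0<\min\{L,\bar T-t_1\}$. Write $m_N=m_{v_N}$ and $z(t)=\operatorname{dist}(t,K_0)/\bar T$. Note that $\int_0^{t_1}z^{-p}<\infty$ for $p<1/2$.

*Step 1: a lower bound.* Suppose that $t\notin K_0$ and
$$\exp\Big(C_0\int_t^{t_1}ds/m_N(s)\Big)\le\Lambda. \tag{10}$$
Apply Lemmas 1(ii) and 2 with $S=[t,\infty)$, $t_0=t$, $r=\bar T$ and $q=0$. By (9), each term $\mu_i/\sqrt{r_i}$ is at most $C\epsilon$, and
$$\sum_i\mu_i/\sqrt{r_i}\le C\epsilon\big(1+\log(1/z(t))\big).$$
Indeed, if $\operatorname{dist}(t,K_0)>2/N$, the terms vanish once $8r_i<\operatorname{dist}(t,K_0)$. Otherwise, (9) bounds the sum by $C\epsilon(1+\log N)$, which suffices.

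Since $\theta\ge1$, we have $g(y)\le Cy$, and hence $M_{i+1}\ge M_i(1-C\Lambda\mu_i/\sqrt{r_i})$. If $\Lambda\epsilon$ is small enough, this yields
$$m_N(t)\ge\tfrac12M_0\,z(t)^{1/(24\theta)}. \tag{11}$$
Fix $\Lambda>\exp\big(2C_0M_0^{-1}\int_0^{t_1}z^{-1/(24\theta)}\big)$, and then fix such an $\epsilon$. If (10) holds at $t$, then (11) holds almost everywhere on $[t,t_1]$, so (10) is strict at $t$. By continuity, (10) holds on all of $[0,t_1]$. In particular,
$$\sup_N\int_0^{t_1}m_N^{-6\theta}\,ds<\infty. \tag{12}$$

*Step 2: condition (C1).* The drift of the diffusion of $v_N$ is at most $C(1+|x|)/m_N(s)$ in absolute value, and $1/m_N$ is bounded in $L^2$. Start from $x\ne0$. With probability at least $1/2$, the diffusion does not move by $|x|/2$ within a time $\delta>0$, which is uniform in $N$ and locally uniform in $x$. For large $N$ it meets no absorption before moving that far. The martingale property gives $v_N(t,x)\ge\frac12\min\{\delta,\bar T-t_1\}$.

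*Step 3: a low point in each gap.* All but countably many $t_0\in K_0$ lie in the first quarter of infinitely many construction intervals $[c,c+4r]$. Suppose that $M^*=M^*(t_0)>0$ for such a point. Use Lemma 6 along these values of $r$, with $N$ so large that $1/N<r/2$, and write $v=v_N$.

Put $s'=c+3r/2$ and $s''=c+5r$. With $\eta$ as in Appendix B, integrate (5) against $\eta_r(x)=\eta(x/(A\sqrt r))$ over $[s',s'']$. For small $r$, the terms are estimated as follows.

- The absorption contributes at least $\epsilon\sqrt r$, from the last quarter.
- The term in $v_{xx}$ is at most $C\sqrt r/A$ in absolute value.
- The terms in $R$, $H$ and $g^{-2}$ are $O\big(\int_{s'}^{s''}m_N^{-2\theta}\big)=O(r^{2/3})$, by (12) and Hölder's inequality.

Fix $A$ large. For small $r$ we obtain
$$\int\eta_r\big[\Psi(v(s',x))-\Psi(v(s'',x))\big]\,dx\ge\epsilon\sqrt r/2 .$$
On the support of $\eta_r$ we have $v(s'',\cdot)\le M^*+o(1)$, and $\int\eta_r\le4A\sqrt r$. So there is $\delta>0$, independent of $r$, such that $v(s',x')\le M^*-2\delta$ at some $|x'|\le2A\sqrt r$.

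*Step 4: condition (C2).* There is no absorption during $[s',s'+r]$. Along the diffusion started from $(s',x')$, the process $v(s,X_s)$ is therefore a positive supermartingale on this interval. It stays below $M^*-\delta$ with probability at least $\delta/M^*$. Also $\mathbb E\sup X^2\le Cr$, because $\lambda>0$. Hence there is a continuous curve over $[s',s'+r]$, contained in $|x|\le A'\sqrt r$, along which $v\le M^*-\delta$. The constant $A'$ does not depend on $r$.

Now consider the diffusion of Lemma 6, and note that $s'-t_0\in[r/2,3r/2]$. With probability bounded away from zero, it is above $A'\sqrt r$ at time $s'$ and below $-A'\sqrt r$ at time $s'+r$. It then meets the curve, which contradicts Lemma 6. Thus (C2) holds.

By Lemma 5 and Proposition 1, there is a rational rule whose deadlines are $K$ up to a countable set. ∎

### C.4 Proof of Theorem 2(ii) and (iii)

Here $\theta<1$ and $b\ge\theta-1/2$. The second condition is automatic in (iii).

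*Step 1: frames and a barrier.* An interval $[c-\ell,c]$ and a level $y\le L$ define a *frame*
$$\sigma=\frac{c-t}{\ell},\qquad \xi=\frac{x}{g(y)\sqrt\ell},\qquad w=\frac vy,\qquad \varepsilon=\frac\ell y .$$
Note that $\sigma$ runs backward in calendar time. Where $w\le1$ and $f=0$, equation (3) becomes
$$w_\sigma=\tfrac12w^{2\theta}w_{\xi\xi}+\big(\tilde\chi(w)-\tilde\lambda(w)\xi\big)w_\xi+\varepsilon. \tag{13}$$
By (1) and $b\ge\theta-1/2$,
$$0<\tilde\lambda\le C_0\varepsilon/w,\qquad |\tilde\chi|\le C\sqrt\varepsilon\,w^{\theta-1/2}.$$
Lemmas 1(ii) and 2 apply in a frame, with time reversed, with $w^\theta$ in place of $g$, and with $C_0\varepsilon$ in place of $C_0$.

Let $p=2$ in case (ii) and $p=3/2-\theta$ in case (iii). Choose a nondecreasing $F$, of class $C^2$ on $(0,\infty)$, equal to $(\xi+\xi^p)/4$ on $[0,1]$ and to $3/4$ on $[2,\infty)$. Put
$$\Gamma=1+\max_{[1,2]}|F''|,\qquad \underline w=e^{-\Gamma\sigma}F(|\xi|),\qquad c_0=e^{-2\Gamma}/4 .$$
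For $\sigma\in[0,2]$ we have $\underline w\ge c_0\min\{|\xi|,1\}$.

On $|\xi|\ge1$, the choice of $\Gamma$ makes $\underline w$ a strict subsolution of (13) for small $\varepsilon$. On $0<|\xi|\le1$, its diffusion term is at least $c|\xi|^{2\theta+p-2}$. Its first-order term there is at most $C\varepsilon+C\sqrt\varepsilon|\xi|^{\theta-1/2}$ in absolute value. So $\underline w$ is a strict subsolution:

- in case (iii), on all of $\{\xi\ne0\}$ for small $\varepsilon$, since $2\theta+p-2=\theta-1/2<0$;
- in case (ii), on $\{|\xi|\ge\xi_0\}$ for any given $\xi_0>0$, once $\varepsilon$ is small in terms of $\xi_0$.

*Step 2: the absorption.* Fix $0<y_0<\min\{L,\bar T-t_1\}$ and $I_0=[t_1-\ell_0,t_1]$, with $\ell_0<t_1/2$ small. Given levels $y_N\downarrow0$, take
$$f_N=j_N\,\omega_N(t,x)\,(y-y_N)_+ .$$
Here $\omega_N\ge0$ is smooth, positive on $K_0\times\{0\}$, and supported in a shrinking neighbourhood of that set. The constant $y_N$ is a strict subsolution, so $v_N\ge y_N$.

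For $j_N$ large we also have
$$v_N\le2y_N\quad\text{on }K_0\times\{0\}. \tag{14}$$
To see this, take discs of a common radius centred at the points $(t_0,0)$, $t_0\in K_0$, on which $\omega_N$ is bounded below. For large $C$, the function $2y_N+C((t-t_0)^2+x^2)$ exceeds $\bar T$ on the boundary of the disc. For large $j_N$, it is a strict supersolution inside.

*Step 3: condition (C1) in case (iii).* Let $K_0$ be a nondegenerate compact interval in the interior of $I_0$, and let $y_N=y_0/N$. In the frame of $(I_0,y_0)$, require $\omega_N$ to vanish outside $\{0<\sigma<1,\ |\xi|<1/N\}$. For $|\xi|\le1/N$ we have $w\ge1/N>\underline w$. Comparison on $|\xi|\ge1/N$ then gives $w\ge\underline w$ for $\sigma\in[0,2]$. For $\sigma\ge2$, (4) gives $v_N\ge\ell_0$. This proves (C1).

*Step 4: the calendar in case (ii).* Choose $\alpha\in(0,1)$ with $d<1/2+\alpha(1-\theta)$. For a large integer $P$, put
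$$\rho=P^{-1/d},\qquad\kappa=\rho^\alpha,\qquad\xi_0=\kappa^\theta\sqrt\rho .$$
As $P\to\infty$,
$$P\rho\to0,\qquad\xi_0/\kappa\to0,\qquad P\kappa^{1-\theta}\sqrt\rho\to0. \tag{15}$$
Generation $0$ is $I_0$, and generation $n$ has level $y_n=\kappa^ny_0$. In its own frame, each interval has the $P$ children
$$[\sigma_k,\sigma_k+\rho],\qquad \sigma_k=(k-\tfrac12)/P,\quad 1\le k\le P.$$
The *doubled children* $[\sigma_k,\sigma_k+2\rho]$ lie in $(0,1)$ and are at least $1/(2P)$ apart. A child's unit of space is $\xi_0$ times its parent's. Every frame has $\varepsilon\le\varepsilon_0=\ell_0/y_0$, because $\alpha<1$.

Let $K_0$ be the limit set, which is self-similar of dimension $d$. Require $\omega_N$ to vanish outside the boxes $\{0<\sigma<1,\ |\xi|<1\}$ of generation $N$. We shall choose $c_1\in(0,c_0/2)$, then $A$, then $P$, and finally $\varepsilon_0$, so that the following holds for every $N$.

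**Claim.** *In any frame of generation $n\le N$, if $w(0,\cdot)\ge1$, then*
$$w\ge c_0\min\{|\xi|,1\}\ \text{ for }0\le\sigma\le2,\qquad w(2,\cdot)\ge c_1. \tag{16}$$

For $n=0$, the claim and (4) give (C1).

*Step 5: proof of the claim.* For $n=N$ we have $w\ge1$ everywhere. Assume the claim for generation $n+1$, and work in a frame of generation $n$. We show by induction on $k$ that $w(\sigma_k,\cdot)\ge\kappa$.

Suppose this holds for the indices below $k$. The claim then applies to those children. Together with (4), it gives the following bounds up to time $\sigma_k$:
$$w\ge c_0\kappa\min\{|\xi|/\xi_0,1\}\ \text{ during doubled children},\qquad w\ge c_1\kappa\ \text{ between them}. \tag{17}$$
The second bound includes their endpoints. By (15), $w>\underline w$ for $0<|\xi|\le\xi_0$. Comparison on $|\xi|\ge\xi_0$ gives the first bound in (16) up to time $\sigma_k$. Hence any ramp with top $M\le c_0$ satisfies
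$$Q_h\le2\int_0^{M/c_0}\!\!\int_{c_0\xi}^Mz^{-2\theta}\,dz\,d\xi=\frac{M^{2-2\theta}}{c_0(1-\theta)}. \tag{18}$$

We next bound the increase of $Q_h$ across one doubled child, for ramps with top at most $2\kappa\le c_0$. Let $\varphi(\xi)=1-\eta(\xi/\xi_0)$. On the support of $\varphi$ there is no absorption, and $w\ge c_0\kappa$. Also $h(w)=0$ for $|\xi|\ge1$. Multiply (13) by $-\varphi h(w)w^{-2\theta}$, integrate by parts, and drop the nonpositive terms. This gives
$$\frac d{d\sigma}\int\varphi\,\Psi_h(w)\,d\xi\le\frac12\int\varphi''\Big(\int_w^\infty h\Big)d\xi+C_P\sqrt{\varepsilon_0}\le\frac{C\kappa}{\xi_0},$$
once $\varepsilon_0$ is small. The term $C_P\sqrt{\varepsilon_0}$ collects the contributions of $\tilde\chi$ and $\tilde\lambda$, after their derivative has been moved onto $\varphi$ and $\xi\varphi$. Constants written $C$ do not depend on $A$ or $P$.

At the end of the doubled child, (17) gives
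$$\int(1-\varphi)\Psi_h(w)\,d\xi\le4\xi_0\cdot2\kappa\,(c_1\kappa)^{-2\theta}.$$
So $Q_h$ increases by at most
$$C\big(\kappa\rho/\xi_0+\xi_0\kappa^{1-2\theta}\big)\le C\kappa^{1-\theta}\sqrt\rho .$$

Collapse each doubled child before $\sigma_k$ to a single instant, keeping its final profile. Extend $w$ to $\sigma<0$ by $w(0,\cdot)$. Between the collapsed instants, Lemma 1(ii) applies with $f=0$, and the product of its factors is at most $\exp(2C_0\varepsilon_0/(c_1\kappa))\le2$. The collapsed family therefore has budget $(2,\mu)$ with $M_0=2\kappa$. The measure $\mu$ consists of atoms of mass $C\kappa^{1-\theta}\sqrt\rho$, at distance at least $1/(2P)$ from each other and from $\sigma_k$.

Apply Lemma 2 at $\sigma_k$, with $r=A^2\kappa^{2-2\theta}$ and with $q=C\kappa^{2-2\theta}$ from (18). Since $\mu_i\le CPr_i\kappa^{1-\theta}\sqrt\rho$, the total loss of level is at most
$$C\kappa^\theta\Big(\frac q{\sqrt r}+P\kappa^{1-\theta}\sqrt{\rho r}\Big)\le C\kappa\Big(\frac1A+AP\kappa^{1-\theta}\sqrt\rho\Big).$$
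By (15), this is at most $\kappa$ when $A$, and then $P$, are large. So $w(\sigma_k,\cdot)\ge\kappa$, which completes the induction on $k$.

The bounds (17), and hence the first bound in (16), now hold up to $\sigma=2$. On $[1,2]$ there is no absorption. Apply Lemma 2 at $\sigma=2$ with $\Lambda=2$, $\mu=0$, $r=1/4$, $M_0=2c_1$ and $q$ from (18). The loss is at most $C'c_1^{2-\theta}$, where $C'$ depends only on $\theta$ and $c_0$. Since $\theta<1$, we can fix $c_1$ at the outset so that this is at most $c_1$. The claim follows.

*Step 6: condition (C2) in both cases.* In case (ii), let $t_0\in K_0$ lie in a child with $k\ne1$ for infinitely many parents, and let $r_i$ be their lengths. This excludes only countably many points. In the time variable $(s-t_0)/r_i$, the child with $k=1$ lies in $[1/(2P),1]$. It carries a probability measure on $K_0$ with $\varrho(I)\le C|I|^d$, uniformly in $i$.

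In case (iii), let $t_0\in K_0$ with $t_0<\max K_0$. Take any $r_i\downarrow0$, $d=1$, and $\varrho$ uniform on $[1/2,1]$.

Suppose that $M^*=M^*(t_0)>0$. Since $d>1/2$, we can choose $\delta\in(0,M^*)$ with $g^2(M^*+\delta)<2d\,g^2(M^*-\delta)$. Follow the diffusion of Lemma 6 until $|v_{N_i}-M^*|=\delta$ or $|X|=1$, and then continue it as a Brownian motion with volatility $g(M^*)$.

The rescaled drift is $O(\sqrt{r_i})$, so removing it by Girsanov's theorem changes probabilities by $o(1)$. By Lemma 4(ii), the modified process hits $K_0\times\{0\}$ by time $t_0+r_i$ with probability bounded away from zero. By Lemma 6, with probability tending to one it has not been modified by then, and $v_{N_i}>M^*-\delta$ along it. This contradicts (14), so (C2) holds.

Lemma 5 now provides a rational rule. In case (ii) its deadlines are $K$ up to a countable set, so they have dimension $d$. In case (iii) they contain $K_0\setminus\{\max K_0\}$. ∎
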